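# The smallest Fuchs completion of an identifiable vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

For most matrices, a vector is recovered by ℓ₁ minimization exactly when non-zero entries can be added to it so that Fuchs' condition holds. We ask how many entries are needed, and give an asymptotically exact answer for Gaussian matrices with $n$ rows. If a fixed $k$-sparse vector violates the condition at $v$ columns, with $n^{3/4}\le k\ll n$ and $1\ll v\ll n$, the answer is of order $\min\{v,(\sqrt{vk^3}+v^2)/n\}$, and we determine the constant. The Lasso adds about $v$ entries. It is therefore asymptotically optimal if and only if $v\ll k^3/n^2$, and it can lose a factor of order $n/k$.

**Résumé**

**La plus petite complétion de Fuchs d'un vecteur identifiable.** *Pour la plupart des matrices, un vecteur est identifiable si et seulement si on peut lui ajouter des coefficients non nuls de façon à vérifier la condition de Fuchs. Pour les matrices gaussiennes, nous donnons un équivalent du nombre minimal de coefficients à ajouter, et nous déterminons quand le Lasso atteint ce minimum.*

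## 1. Introduction

Consider a matrix $A$ with columns, or atoms, $a_1,\dots,a_N\in\mathbb R^n$. A vector $x^0$ is *identifiable* if it is the only solution of
$$\min_{x\in\mathbb R^N}\|x\|_1\quad\text{such that}\quad Ax=Ax^0 .$$
If $x$ has support $I=I(x)$ and the submatrix $A_I$ is injective, put $d(x)=A_I(A_I^tA_I)^{-1}\operatorname{sign}(x_I)$. Fuchs [9] showed that the vectors of
$$\mathcal F=\{x:\ A_I\text{ is injective and }|\langle a_j,d(x)\rangle|<1\text{ for all }j\notin I\}$$
are identifiable, and that the Lasso with a small penalty recovers their signs. Dossal [5] proved that, for matrices in general position, the identifiable vectors form the closure of $\mathcal F$. Equivalently, they are the vectors that can be brought into $\mathcal F$ by adding non-zero entries. We ask how many entries must be added.

Earlier work addresses two parts of this question. The first is whether any entry is needed. For Gaussian $A$ and a fixed $k$-sparse vector, Fuchs' condition holds down to $n\approx2k\log N$ [14, 6], whereas identifiability holds down to $n\approx2k\log(N/n)$ [4].

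The second concerns one particular choice of entries. The proof in [5] uses the Lasso with vanishing penalty. It adds the indices $j\notin I$ with $|\langle a_j,d^*\rangle|=1$, where $d^*$ is the vector of least norm such that $A_I^td^*=\operatorname{sign}(x^0_I)$ and $\|A^td^*\|_\infty\le1$. This gives the extended support of Duval and Peyré [7], whose size is studied numerically in [8]. The number of variables selected by the Lasso is bounded in [1] and analysed sharply, for proportional dimensions, in [10]. We know of no earlier estimate of the minimum over all choices.

**Definition 1.1** *A completion of $x^0$ is a vector $x^1$ such that $I(x^0)\cap I(x^1)=\emptyset$ and $x^0+x^1\in\mathcal F$. Its size is $|I(x^1)|$. We write $\kappa(x^0)$ for the smallest size of a completion, or $\infty$ if there is none, and $\kappa_L(x^0)$ for the size of the completion given by $d^*$. An index $j\notin I(x^0)$ is a violator if $|\langle a_j,d(x^0)\rangle|>1$.*

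## 2. Contributions

From now on $A$ has independent $\mathcal N(0,1)$ entries, $x^0$ is a deterministic vector with $k$ non-zero entries, and $n\to\infty$. We write $X\simeq Y$ if $X/Y\to1$ in probability, and "w.h.p." for "with probability tending to 1". Let $\Phi$ be the normal distribution function and
$$v=2(N-k)\,\Phi\big(-\sqrt{n/k-1}\big).$$
The region between the two thresholds above is described by
$$n^{3/4}\le k=o(n),\qquad v\to\infty,\qquad v=o(n).\tag{H}$$
The first theorem serves as a benchmark.

**Theorem 2.1** *Under (H), $x^0$ is identifiable w.h.p., the number of violators is $\simeq v$, and $\kappa_L(x^0)\simeq v$.*

For the main result, put $f=-\log\Phi$ and
$$\theta(a)=\frac12\int_0^as^2e^{-s}\,ds,\qquad \Psi(\sigma)=\int_{\mathbb R}e^{\sigma z}f(z)\,dz .$$
The function $\Psi$ is continuous on $(0,\infty)$ and tends to infinity at both ends.

**Theorem 2.2** *Assume (H).*

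*(i) If $v=o(k)$, then*
$$\kappa(x^0)\simeq\min_{0\le a\le\infty}\Big\{ve^{-a}+\frac1n\sqrt{\tfrac{32}{27}\,\theta(a)\,vk^3}\Big\}.$$
*(ii) If $k=O(v)$, then*
$$\kappa(x^0)\simeq\frac1n\,\min_{\sigma>0}\Big(v\Psi(\sigma)+\frac{k\sigma}2\Big)^2 .$$

**Corollary 2.3** *Under (H),*
$$\kappa(x^0)\simeq\begin{cases}v&\text{if }v\ll k^3/n^2,\\ \sqrt{32/27}\,\sqrt{vk^3}/n&\text{if }k^3/n^2\ll v\ll k,\\ (\min\Psi)^2\,v^2/n&\text{if }k\ll v.\end{cases}$$
*Moreover, $\kappa(x^0)\simeq\kappa_L(x^0)$ if and only if $v=o(k^3/n^2)$.*

Since an identifiable vector has $\kappa\le n-k$, the next statement gives the order of $\kappa$, though not the constant, at the boundary of (H).

**Proposition 2.4** *If $n^{3/4}\le k\le n/2$ and $v\asymp n$, then $\kappa(x^0)>\Gamma$ w.h.p. for every sequence $\Gamma=o(n)$.*

For example, let $N$ be polynomial in $n$, with $L=\log(N/n)\to\infty$ and $n/k=2L+\beta\log L$. The Lasso is asymptotically optimal for $\beta>5$. For $-1<\beta<5$ the ratio $\kappa_L/\kappa$ tends to infinity, and at $\beta=1$ it is of order $L$.

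The saving comes from atoms that are far from being violators. They are so numerous that a few well-chosen ones correct many violators at once. In the middle regime of Corollary 2.3, almost all the atoms we add have $|\langle a_j,d(x^0)\rangle|\approx1/2$, and they receive the sign *opposite* to that correlation. The construction proves existence, and we do not claim that it is efficient.

## 3. Preliminary Lemmas

We write $\|\cdot\|$ for Euclidean and operator norms, and $u^\pm$ for positive and negative parts. Constants $c,C$ may depend on fixed parameters, but not on $n$. Standard bounds on Gaussian concentration and on singular values of Gaussian matrices [13] are used freely.

Let $I=I(x^0)$, $d=d(x^0)$, $\Lambda=\|d\|^{-2}$ and $p=n-k$. Since $k\Lambda$ has the $\chi^2_{n-k+1}$ law, $\Lambda=n/k-1+o_P(1)$. We condition on $A_I$, and so treat $\Lambda=n/k-1+o(1)$ as deterministic. We also replace $v$ by $2(N-k)e^{-\Lambda/2}/\sqrt{2\pi\Lambda}$, which is equivalent to it under (H).

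All indices $j$ now lie outside $I$. Change the sign of $a_j$ if needed so that $\langle a_j,d\rangle\ge0$, and put
$$z_j=\Lambda\langle a_j,d\rangle,\qquad u_j=\Lambda-z_j,\qquad \omega_j=\sqrt{1+u_j^+}.$$
The violators are the indices with $u_j<0$. The $u_j$ are i.i.d., and their mean counting measure is
$$v\,e^{q(u)}\,du\ \text{ on }(-\infty,\Lambda],\qquad q(u)=u-\frac{u^2}{2\Lambda}=q(2\Lambda-u).\tag{1}$$
Thus $\sum_j\chi(u_j)$ has mean $v\int\chi e^q$ and variance at most $v\int\chi^2e^u$. Our estimates of such sums follow from Markov's or Chebyshev's inequality.

Let $b_j$ be the projection of $a_j$ on $(\operatorname{Im}A_I)^\perp\cong\mathbb R^p$. The matrix $B$ with columns $b_j$ is standard Gaussian and independent of $u$. Define
$$\mathcal P=\{w\in\mathbb R^p:\ |z_j+\langle b_j,w\rangle|\le\Lambda\text{ for all }j\}.$$

**Lemma 3.1** *Almost surely, a set $J$ with $|J|\le p$ is the support of a completion if and only if some $w\in\mathcal P\cap\operatorname{Im}B_J$ has $J$ as its set of active constraints. The vector $d^*$ corresponds to the point of $\mathcal P$ of least norm.*

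*Proof:* Almost surely any $n$ atoms are independent. The solutions of $A_I^td'=\operatorname{sign}(x^0_I)$ are the vectors $d'=d+w/\Lambda$ with $w\perp\operatorname{Im}A_I$, and $\Lambda\langle a_j,d'\rangle=z_j+\langle b_j,w\rangle$. If $x^1$ has support $J$, then $d(x^0+x^1)$ is the only such vector with $w\in\operatorname{Im}B_J$ and $A_J^td'=\operatorname{sign}(x^1_J)$. ■

For a *signed set* $(J,S)$, where $S\in\{\pm1\}^J$, this vector is
$$w=B_J(B_J^tB_J)^{-1}g,\qquad g_j=S_j\Lambda-z_j\in\{u_j,\ u_j-2\Lambda\}.\tag{2}$$
For either sign, $|u_j|\le|g_j|\le2\Lambda+u_j^-$ and $q(u_j)\le q(|g_j|)$.

**Lemma 3.2** *Let $\|\lambda\|_*=\sqrt v\|\lambda\|+\sum_j\omega_j|\lambda_j|$. If $v\to\infty$, then w.h.p.*
$$\big|\|B\lambda\|-\sqrt p\|\lambda\|\big|\le C\|\lambda\|_*\quad\text{for all }\lambda.\tag{3}$$

*Proof:* By the matrix deviation inequality [13, Theorem 9.1.1], the supremum of the left side over a symmetric set $\mathcal B$ has mean at most $C\,\mathbb E\sup_{\lambda\in\mathcal B}\langle G,\lambda\rangle$, with $G$ standard Gaussian. Take $\mathcal B=\{\|\lambda\|_*\le1\}$. On this set,
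$$\langle G,\lambda\rangle\le2+v^{-1/2}\big\|\big((|G_j|-2\omega_j)^+\big)_j\big\| .$$
Given $u$, the last norm has mean square at most $\sum_je^{-2\omega_j^2}$, which is at most $v$ w.h.p. by (1). Finally, the supremum of the left side of (3) over $\mathcal B$ is a $v^{-1/2}$-Lipschitz function of $B$, so it concentrates. ■

By polarization, if $\|\lambda\|_*\le K\|\lambda\|$ and $\|\lambda'\|_*\le K\|\lambda'\|$ with $K\le\sqrt p$, then (3) gives
$$|\langle B\lambda,B\lambda'\rangle-p\langle\lambda,\lambda'\rangle|\le CK\sqrt p\,\|\lambda\|\|\lambda'\|.\tag{4}$$
For vectors supported on $J$ one can take $K=\sqrt v+\|\omega_J\|$.

The next lemma turns an approximate completion into an exact one. It adapts the cone argument used for the Lasso in [1].

**Lemma 3.3** *Assume (H) and (3), and fix $\eta\in(0,1)$. Given a signed set $(J,S)$ and $w^0\in\operatorname{Im}B_J$, put*
$$y_j=z_j+\langle b_j,w^0\rangle,\qquad s_j=\Lambda-|y_j|,\qquad U=\{j\notin J:\ s_j<\eta\omega_j\},$$
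$$r^2=\sum_{j\in J}(y_j-S_j\Lambda)^2+\sum_{j\in U}(s_j^-)^2,\qquad\Omega=v+r^2+\|\omega_{J\cup U}\|^2 .$$
*Suppose that $\Omega=o(n)$. Then the face $\{w\in\mathcal P:\ z_j+\langle b_j,w\rangle=S_j\Lambda\text{ on }J\}$ is non-empty, and the projection of $w^0$ on it defines a completion of size at most $|J|+|U|+Cr^2\Omega/n$.*

*Proof:* The face is $\{w^0+\Delta:\ B^t\Delta\in\mathcal R\}$, where $\mathcal R$ is the box with sides $\{S_j\Lambda-y_j\}$ on $J$ and $[-\Lambda-y_j,\Lambda-y_j]$ elsewhere. The support function $M$ of $\mathcal R$ satisfies
$$M(\lambda)\ge-r\|\lambda\|+\eta\sum_{j\notin J\cup U}\omega_j|\lambda_j| .$$
Hence $M(\lambda)\le0$ implies $\|\lambda\|_*\le C\sqrt\Omega\|\lambda\|$, and then $\|B\lambda\|=(1+o(1))\sqrt n\|\lambda\|$ by (3). If the face were empty, separation would give $\lambda\in\operatorname{Ker}B$ with $M(\lambda)<0$, which is therefore impossible.

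At the projection, $\Delta=-B\lambda$ with $\lambda$ normal to $\mathcal R$ at $B^t\Delta$. So $\lambda$ is supported on the active constraints and $M(\lambda)=-\|B\lambda\|^2$. It follows that
$$\|\lambda\|_*\le C\sqrt\Omega\|\lambda\|,\qquad\|\lambda\|\le2r/n,\qquad\|\Delta\|\le2r/\sqrt n=o(1).\tag{5}$$

Let $T$ be the set of active indices outside $J\cup U$, and let $\lambda'$ be the restriction of $B^t\Delta$ to $T$. On $T$ we have $|\lambda'_j|\ge\eta\omega_j$ and $\lambda_j\lambda_j'\ge0$. By (3),
$$\|\lambda'\|^2=\langle B\lambda',\Delta\rangle\le\|\Delta\|\big(2\sqrt n\|\lambda'\|+C\|\lambda'\|^2\big).$$
Hence $\|\lambda'\|\le5r$ and $\|\lambda'\|_*\le C\sqrt\Omega\|\lambda'\|$. Now (4) gives
$$\|\lambda'\|^2=-\langle B\lambda',B\lambda\rangle\le C\sqrt{n\Omega}\,\|\lambda\|\|\lambda'\|,$$
so $\eta^2|T|\le\|\lambda'\|^2\le Cr^2\Omega/n$. There are $o(n)$ active constraints, and $w^0+\Delta$ lies in the span of the corresponding $b_j$. Lemma 3.1 applies. ■

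The last lemma says that sums of selected Gaussian vectors come close to a convex set as soon as the expected number of sums in that set is at least one. For balls, this is essentially the rate-distortion optimality of sparse regression codes [12]. The proof uses the change of measure familiar from soft covering [3]. We denote the standard Gaussian measure by $\gamma$.

**Lemma 3.4** *Let $\xi_{l,i}$, for $l\le m$ and $i\le Q$, be independent standard Gaussian vectors of $\mathbb R^D$, with $Q\ge3$. If $\mathcal K$ is closed and convex and $\gamma(\mathcal K)\ge Q^{-m}$, then, with an absolute constant $C$,*
$$\mathbb E\min_{i_1,\dots,i_m}\operatorname{dist}\Big(\frac1{\sqrt m}\sum_{l}\xi_{l,i_l},\ \mathcal K\Big)^2\le Cm(\log Q)^{2/3}.$$

*Proof:* Put $E=-\log\gamma(\mathcal K)\le m\log Q$. Let $Z$ be $e^EQ^{-m}$ times the number of choices whose normalized sum lies in $\mathcal K$. Then $Z$ is a probability density with respect to the Gaussian law of $(\xi_{l,i})$. The minimal distance is a 1-Lipschitz function of $(\xi_{l,i})$ that vanishes where $Z>0$. Talagrand's inequality $W_2^2(Z\gamma,\gamma)\le2\,\mathbb E[Z\log Z]$ [11] therefore reduces the problem to bounding $\mathbb E[Z\log Z]$.

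By symmetry, $\mathbb E[Z\log Z]=\tilde{\mathbb E}\log Z$, where under $\tilde{\mathbb E}$ the family $X=(\xi_{l,1})_l$ is conditioned to have its normalized sum in $\mathcal K$. For $T\subset\{1,\dots,m\}$, put $\alpha_T=|T|/m$, and let $e^{-F_T^2}$, with $F_T\ge0$, be the probability of this event given $X_T$ under the original law. Sorting the choices by $T=\{l:i_l=1\}$ gives $\tilde{\mathbb E}[Z\mid X]\le\sum_TQ^{-|T|}e^{E-F_T^2}$. By Jensen's inequality,
$$\tilde{\mathbb E}\log Z\le m\log2+\tilde{\mathbb E}\max_T\big((1-\alpha_T)E-F_T^2\big).\tag{6}$$

The relative entropy of $X_T$ with respect to $\gamma$ is $E-\tilde{\mathbb E}F_T^2$. By exchangeability and the chain rule, it is a convex function of $|T|$, equal to $0$ at $0$ and to $E$ at $m$. Hence $\tilde{\mathbb E}F_T^2\ge(1-\alpha_T)E$.

For any set $K'$ of positive measure, the function $y\mapsto\sqrt{-\log\gamma(K'-y)}$ is 1-Lipschitz. Indeed, the gradient of $\log\gamma(K'-y)$ is the Gaussian barycentre of $K'-y$, whose squared norm is at most $-2\log\gamma(K'-y)$. So $F_T$ is an $\varepsilon^{-1/2}$-Lipschitz function of $X$ whenever $\alpha_T\le1-\varepsilon$.

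A Gaussian vector conditioned on a convex set is a 1-Lipschitz image of a standard Gaussian vector [2], so these $F_T$ satisfy Gaussian concentration. Thus $\tilde{\mathbb E}F_T\ge\sqrt{(1-\alpha_T)E}-\varepsilon^{-1/2}$. As there are at most $2^m$ sets $T$,
$$\tilde{\mathbb E}\max_{\alpha_T\le1-\varepsilon}\big(\sqrt{(1-\alpha_T)E}-F_T\big)^+\le C\sqrt{m/\varepsilon}.$$
The other sets contribute at most $\varepsilon E$ to the maximum in (6). The right side of (6) is thus at most $m\log2+C\sqrt{mE/\varepsilon}+\varepsilon E$. Take $\varepsilon=(\log Q)^{-1/3}$. ■

## 4. Proofs

### 4.1. *Proof of Theorem 2.1*

The number of violators is $\simeq v$ by (1). Apply Lemma 3.3 with $J=\emptyset$ and $w^0=0$. Then $U\subset\{j:u_j<2\eta\}$, and $r^2$ and $\Omega$ are $O(v)$ w.h.p. So $x^0$ has a completion, it is identifiable by [5], and $\kappa_L\le(e^{2\eta}+o_P(1))v$.

Let $T$ be the set of violators that are not active at the projection $\Delta=-B\lambda$. On $T$ we have $\lambda_j=0$ and $\langle b_j,\Delta\rangle\le u_j<0$. By (4) and (5),
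$$\|u_T\|^2\le-\langle B_Tu_T,B\lambda\rangle\le C\|u_T\|\,v/\sqrt n .$$
Hence $\|u_T\|^2=o(v)$, and $|T|\le\#\{j:-\eta<u_j<0\}+o(v)\le(\eta+o_P(1))v$. As $\eta$ is arbitrary, the theorem follows. ■

### 4.2. *Proof of Theorem 2.2: lower bound*

Let $\Gamma$ be the claimed equivalent of $\kappa(x^0)$. In case (i), $\Gamma\asymp\min(v,\sqrt{vk^3}/n)$. In case (ii), $\Gamma\asymp v^2/n$. In both cases $\Gamma\to\infty$, and $\Gamma\le v$ for large $n$.

We use a weighted union bound. Fix $\delta\in(0,1)$ and define
$$\pi_j=q(u_j)+\delta|u_j|+\log\frac v\Gamma,\qquad Y=2\sum_je^{-\pi_j},\qquad\mathcal E(J)=\sum_{j\in J}\pi_j+Y+\Gamma .$$
By (1), $\mathbb EY\le4\Gamma/\delta$. Moreover,
$$\sum_{(J,S)}e^{-\mathcal E(J)}=e^{-Y-\Gamma}\prod_j(1+2e^{-\pi_j})\le e^{-\Gamma}.\tag{7}$$
So if each signed set is assigned an event of probability at most $e^{-\mathcal E(J)}$ given $u$, then w.h.p. none of these events occurs.

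Let $|J|\le\Gamma$, and let $J'\subset J$ contain all the non-violators of $J$. Violators have $q(u_j)+\delta|u_j|\le0$, so the inequalities following (2) give
$$\mathcal E(J)\le(1+\delta)\sqrt{|J'|}\,\|g_{J'}\|-\frac{\|g_{J'}\|^2}{2\Lambda}+\Gamma\log\frac v\Gamma+O_P(\Gamma).\tag{8}$$
All error terms in this subsection are uniform in $(J,S)$.

**Case (i).** Here $v=o(\Lambda\Gamma)$ and $\Lambda\Gamma=o(n)$. Fix $\varepsilon\in(0,1)$, and suppose that $(J,S)$ is a completion with $|J|\le(1-\varepsilon)\Gamma$. Split $J$ into its violators $J_-$ and the rest $J_+$, and let $T$ be the set of violators outside $J$. Write the vector (2) as $w=B_J\lambda=w_-+w_+$, with $w_\pm=B_{J_\pm}\lambda_{J_\pm}$.

We have $\|g\|=O(\Lambda\sqrt\Gamma)$ and $\|\omega_J\|^2=o(n)$. By (3), $\|n\lambda-g\|=o(\Lambda\sqrt\Gamma)$, and so
$$\sqrt n\|w_+\|\le\|g_{J_+}\|+o(\Lambda\sqrt\Gamma).$$
Applying (4) to the disjoint sets of violators $T$ and $J_-$ gives
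$$\sqrt n\|B_T^tw_-\|=O(\Lambda\sqrt{v\Gamma})=o(\Lambda^{3/2}\Gamma).$$
For a fixed signed set, $w_+$ is independent of $B_T$ given $u$. By Gaussian concentration and (7), w.h.p. every signed set with $|J|\le\Gamma$ satisfies
$$\|B_T^tw_+\|\le\|w_+\|\big(\sqrt{|T|}+\sqrt{2\mathcal E(J)}\big).$$
Write $\|g_{J_+}\|=(1+\delta)\Lambda\sqrt{|J_+|}\,\rho$ with $\rho\in[0,2]$. By (8),
$$2\mathcal E(J)\le(1+\delta)^2\Lambda|J_+|(2\rho-\rho^2)+O_P(v).$$
The maximum of $\rho\sqrt{2\rho-\rho^2}$ is $\sqrt{27}/4$, attained at $\rho=3/2$. Since $w\in\mathcal P$ forces $\|u_T\|\le\|B_T^tw\|$, we obtain
$$\sqrt n\,\|u_T\|\le(1+\delta)^2\frac{\sqrt{27}}4\Lambda^{3/2}|J_+|+o_P(\Lambda^{3/2}\Gamma).\tag{9}$$

Define $a\in[\varepsilon,\infty]$ by $|J_-|=ve^{-a}$. By (1),
$$\|u_T\|^2=\int_0^\infty2s\,\#\{j\in T:u_j<-s\}\,ds\ge v\int_0^a2s(e^{-s}-e^{-a})\,ds-o_P(v)=(2-o_P(1))\,v\theta(a).$$
Inserting this in (9) and using $\Lambda\sim n/k$ gives
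$$|J|\ge ve^{-a}+\frac{1-o_P(1)}{(1+\delta)^2\,n}\sqrt{\tfrac{32}{27}\theta(a)vk^3}-o_P(\Gamma)\ge\frac{\Gamma}{(1+\delta)^2}-o_P(\Gamma).$$
For small $\delta$ this contradicts $|J|\le(1-\varepsilon)\Gamma$.

**Case (ii).** Let $w$ be given by (2), and put $\sigma=\|w\|$. Given $u$ and $B_J$, the probability that $w\in\mathcal P$ is at most $\prod_{j\notin J}\Phi(u_j/\sigma)$. Apply (7) to the event that $w\in\mathcal P$ while this product is below $e^{-\mathcal E(J)}$. Since $\Gamma=o(v)$, (8) shows that w.h.p. every completion with $|J|\le\Gamma$ satisfies
$$\sum_{j\notin J}f(u_j/\sigma)\le(1+\delta)X-\frac{\|g\|^2}{2\Lambda}+o_P(v),\qquad X=\sqrt{|J|}\,\|g\|.\tag{10}$$

We first show that $\sigma$ is bounded. As $\|\omega_J\|^2\le|J|+X$, (3) gives $\|g\|\le\|B_J\|\sigma\le C(\sqrt n+\sqrt X)\sigma$. Hence
$$X\le C(\sigma\sqrt{n\Gamma}+\sigma^2\Gamma)\le Cv(1+\sigma^2).\tag{11}$$
The right side of (10) is also at most $2\Lambda\Gamma+o_P(v)$, so it is at most $Cv(1+\min(\sigma^2,\Lambda))$. On the other hand, w.h.p. each interval $[i-1,i]$ with $i$ an integer in $[1,\sqrt\Lambda]$ contains at least $cve^i$ of the $u_j$. For $\sigma\ge1$, the left side of (10) is therefore at least $cv\exp(\min(\sigma,\sqrt\Lambda))$. Since $\Lambda\to\infty$, this forces $\sigma\le C$. The indices with $u_j\le-1$ contribute at least $cvf(-1/\sigma)$ to the left side, which in turn forces $\sigma\ge c$.

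Now $X=O(v)=o(n)$, so (3) gives $\|g\|=(1+o(1))\sigma\sqrt n$. Uniformly in $\sigma\in[c,C]$, the left side of (10) is at least
$$v\int e^uf(u/\sigma)\,du-o_P(v)=v\sigma\Psi(\sigma)-o_P(v).$$
To see this, restrict $u_j$ to a large fixed interval. There the summands are bounded and equicontinuous in $\sigma$, and removing $J$ costs $o(v)$. Then let the interval grow. Thus (10) becomes
$$v\Psi(\sigma)+k\sigma/2\le(1+\delta)\sqrt{n|J|}+o_P(v),$$
and $|J|\ge(1+\delta)^{-2}\Gamma-o_P(\Gamma)$. ■

### 4.3. *Proof of Theorem 2.2: upper bound*

**Parameters.** It suffices to argue along subsequences.

In case (i), assume that $k^3/(vn^2)$ has a limit in $[0,\infty]$. If the limit is infinite, then $\Gamma\sim v$ and Theorem 2.1 applies. Otherwise the minimum is asymptotically attained at a fixed $a\in(0,\infty]$. This $a$ is infinite if the limit is zero, and it is never zero because $\theta(a)\le a^3/6$. Put
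$$\sigma=(6\theta(a)v/k)^{1/4}\to0,\qquad E=v\theta(a)/\sigma^2=k\sigma^2/6 .$$
In case (ii), assume that $k/v$ converges. Take a fixed $\sigma$ that attains the minimum asymptotically, and put $a=\infty$ and $E=v\sigma\Psi(\sigma)$. In both cases
$$\Gamma\sim ve^{-a}+m_0,\qquad m_0=\frac{(E+k\sigma^2/2)^2}{n\sigma^2}.$$

Fix $\varepsilon\in(0,1)$ and set
$$m=\lceil(1+\varepsilon)^2m_0\rceil,\qquad h=\sigma\sqrt{p/m},\qquad m'=\lceil mh^{-1/10}\rceil .$$
From these definitions,
$$h\asymp\frac n{\max(v,k)}\to\infty,\qquad E\asymp mh=O(n/h),\qquad m=O(v),\qquad v=O(mh).\tag{12}$$
Also $m\ge cn^{1/8}$ and $h=O(n^{1/4})$, so $m'\asymp mh^{-1/10}$. Finally,
$$mq(h)=\sigma\sqrt{pm}-\frac{\sigma^2p}{2\Lambda}\ge(1+\varepsilon-o(1))E .\tag{13}$$
In particular $q(h)\asymp h$, so $h_0=\min(h,2\Lambda-h)$ satisfies $h_0\asymp h$.

**Candidates.** By (1), w.h.p. at least $cve^{q(h)}$ indices have $u_j\in[h_0-1,h_0]$. By (12) and (13), we can form from them $m+m'$ disjoint groups of size $Q=\lceil e^{(1+\varepsilon/2)E/m}\rceil$, and $\log Q\asymp h$. We call their members candidates.

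Give all candidates the sign $S=1$ if $h\le\Lambda$, and $S=-1$ otherwise. Then $|g_j-Sh|\le1$. The set $J$ will contain one candidate from each group, and we shall apply Lemma 3.3 to
$$w^0=\frac{Sh}p\sum_{j\in J}b_j .$$

**The constraints to be steered.** Let $a'=\min(a,2\log h)$ and
$$H=\{j:\ -a'\le u_j\le\tfrac18\log h\}.$$
This set contains no candidate. W.h.p. its size satisfies $D=O(vh^{1/8})=O(mh^{9/8})=O(nh^{-7/8})$. Write $B_H=\sqrt p\,V\Sigma$, where $V$ has orthonormal columns and $\Sigma$ is symmetric positive definite. W.h.p. $\|\Sigma-\mathrm{Id}\|^2=O(h^{-7/8})$.

Given $u$ and $B_H$, the vectors $\xi_j=SV^tb_j$ attached to the candidates are independent standard Gaussian vectors of $\mathbb R^D$, and
$$B_H^tw^0=\sigma\Sigma\,\frac1{\sqrt m}\sum_{j\in J}\xi_j .$$
A union bound over at most $(eQ)^{2m}$ sets shows that w.h.p.
$$\text{any }2m\text{ or fewer of the }\xi_j\text{ form a matrix of squared norm }O(mh^{9/8}).\tag{14}$$

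For a small fixed $\eta>0$, consider the box
$$\mathcal K=\prod_{j\in H}\Big[-\frac\Lambda\sigma,\ \frac{u_j-2\eta\omega_j}\sigma\Big].$$
Since $|u_j|=O(\log\Lambda)$ on $H$, the lower endpoints contribute $O(De^{-c\Lambda^2})=o(E)$ to $-\log\gamma(\mathcal K)$. The remaining part is $\sum_Hf((u_j-2\eta\omega_j)/\sigma)$. It has standard deviation $O(\sqrt v/\sigma^2)=o(E)$ and mean at most
$$v\int_{-a}^\infty e^uf\Big(\frac{u-2\eta\sqrt{1+u^+}}\sigma\Big)du .$$
We have $f(z)\le C(1+z^2)$ for all $z$, and $f(z)\le e^{-z^2/2}$ for $z\ge0$. Also $\sigma^2f(u/\sigma)\to(u^-)^2/2$ as $\sigma\to0$. By dominated convergence, in both cases the mean is at most $(1+\varepsilon/4)E$ for small $\eta$ and large $n$. Hence $\gamma(\mathcal K)\ge Q^{-m}$ w.h.p.

**Choice of $J$.** Apply Lemma 3.4 to the first $m$ groups. It gives a normalized sum $Y_1$ and a point $y^*\in\mathcal K$ with $\|Y_1-y^*\|^2=O_P(mh^{2/3})$. Since $\|Y_1\|^2=O(mh^{9/8})$ by (14), the error $\zeta=\Sigma^{-1}y^*-Y_1$ also satisfies $\|\zeta\|^2=O_P(mh^{2/3})$.

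The last $m'$ groups are used to cancel this error. In each of them, choose the $\xi_j$ whose component along $\zeta/\|\zeta\|$ (any fixed direction if $\zeta=0$) is nearest to
$$\tau=\sqrt m\,\|\zeta\|/m'=O_P(h^{13/30})=o_P(\sqrt{\log Q}).$$
For $\tau\le\sqrt{\log Q}$, the distance from $\tau$ to the nearest of $Q$ standard normal variables has bounded mean. The components of the chosen vectors orthogonal to that direction remain standard Gaussian. Therefore
$$B_H^tw^0=\sigma y^*+G+F,\tag{15}$$
where $\|F\|^2=O_P(m'^2/m)=o_P(m)$, and each $G_j$ is conditionally a centred Gaussian variable of variance $O(h^{-1/10})$.

The set $J$ depends only on $u$, $B_H$ and the $\xi_j$. It is independent of the components of the candidates orthogonal to $\operatorname{Im}V$, and of the vectors $b_j$ of the non-candidates outside $H$.

**Verification.** We estimate the quantities of Lemma 3.3 on four classes of indices.

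*(a) Indices in $J$.* The matrix $B_J^tB_J$ is the Gram matrix of the chosen $\xi_j$ plus an independent Wishart matrix with $p-D$ degrees of freedom. By (14) and (12),
$$\|B_J^tB_J-p\,\mathrm{Id}\|=O(mh^{9/8}+\sqrt{mn})=O(\sqrt{mn}\,h^{1/8}).$$
Since $mh^2=O(n)$ and $|g_j-Sh|\le1$, it follows that $\|w^0\|=O(1)$ and that $J$ contributes $O(mh^{1/4})$ to $r^2$. Also $\|\omega_J\|^2=O(mh)$.

*(b) Indices in $H$.* By (15), $s_j\ge2\eta\omega_j-|G_j|-|F_j|$. Hence
$$\sum_{j\in H\cap U}\big(\omega_j^2+(s_j^-)^2\big)\le C\|F\|^2+C\sum_{j\in H}G_j^2\mathbf 1_{|G_j|>\eta/2}=o_P(m),$$
because $De^{-ch^{1/10}}=o(m)$. In particular $|H\cap U|=o_P(m)$.

*(c) Indices outside $J$ with $u_j>\frac18\log h$.* Write $\langle b_j,w^0\rangle=G_j+F_j$, where $F_j=\langle V^tb_j,V^tw^0\rangle$ for candidates and $F_j=0$ otherwise. Then $G_j$ is conditionally a centred Gaussian variable of variance at most $\|w^0\|^2=O(1)$. If $j\in U$, then $\max(|G_j|,|F_j|)>u_j/4$, and so $\omega_j^2+(s_j^-)^2\le C\max(G_j^2,F_j^2)$.

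By (1), the sum of $G_j^2\mathbf 1_{|G_j|>u_j/4}$ over this class is $O_P(ve^{-c\log^2h})=o_P(m)$. By (14), $\|V^tw^0\|^2=O(h^2m^2h^{9/8}/n^2)$. Using (14) again, any $2m$ of the $F_j^2$ have sum $O(mh^{1/4})$. Candidates have $u_j\asymp h$, so only $o(m)$ of them satisfy $|F_j|>u_j/4$. This class therefore contributes $o_P(m)$ to $|U|$, and $O_P(mh^{1/4})$ to $r^2+\|\omega_U\|^2$.

*(d) Indices with $u_j<-a'$.* Since $vh^{-2}=o(m)$, there are at most $ve^{-a}+o_P(\Gamma)$ of them. They have $\omega_j=1$ and $s_j^-\le|u_j|+|\langle b_j,w^0\rangle|$, with $b_j$ independent of $w^0$. They contribute $O_P(ve^{-a'}(1+a')^2)=O_P(\Gamma\log^2h)$ to $r^2$.

Adding these estimates and using $\Gamma\le v=O(n/h)$, we get
$$|U|\le ve^{-a}+o_P(\Gamma),\qquad r^2=O_P(\Gamma h^{1/4}),\qquad\Omega=O_P(nh^{-3/4}).$$
Lemma 3.3 then gives
$$\kappa(x^0)\le m+m'+ve^{-a}+o_P(\Gamma)\le\big((1+\varepsilon)^2+o_P(1)\big)\Gamma .$$
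As $\varepsilon$ is arbitrary, Theorem 2.2 is proved. ■

### 4.4. *Proofs of Corollary 2.3 and Proposition 2.4*

In Theorem 2.2(i), the minimizer $a$ tends to $0$ if $v\ll k^3/n^2$, and to $\infty$ if $v\gg k^3/n^2$. Since $\theta(\infty)=1$, this gives the first two equivalents. The third follows from (ii).

Suppose that $v\ge ck^3/n^2$ along a subsequence, and extract a further one on which (i) or (ii) applies. In case (i), $\Gamma/v\le\min_a(e^{-a}+Ca^{3/2})<1$. In case (ii), $\Gamma/v\to0$. Together with Theorem 2.1, this proves the corollary.

For the proposition we may assume that $\Gamma\to\infty$. The redefinition of $v$ in Section 3 now changes it by a bounded factor. The derivation of (10) used only $\Gamma\to\infty$ and $\Gamma=o(v)$, so (10) still holds. Its left side is at least $cv$, because each violator outside $J$ contributes at least $\log2$.

Along a subsequence, either $\Lambda$ is bounded or $\Lambda\to\infty$. In the first case, the right side of (10) is at most $2\Lambda\Gamma+o_P(v)=o_P(v)$. In the second, the argument following (10) gives $\sigma\le C$, and (11) gives $X=o(v)$. Both cases are contradictory, so w.h.p. no completion has size at most $\Gamma$. ■
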